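# Accelerated Multiobjective Balanced Gradient Flow: The Exact Order of the Damping Required by Normalized Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add inertia with vanishing damping $r/t$ to the multiobjective flow driven by the normalized gradients $\nabla f_i/(\|\nabla f_i\|+\eta)$, $\eta>0$. The objectives are convex and $L$-smooth, the initial level set has diameter at most $R$, and $\chi=LR/\eta\ge2$. The motion starts from rest, with damping at least $2\sqrt{L/\eta}$. When the number of objectives is unrestricted, we show that the critical value of $r$ has exact order $\chi^2/\log\chi$. Above a constant multiple of this value, every trajectory converges to a weak Pareto point and the merit function is $O(1/t^2)$. For every $r\ge3$ below a smaller multiple, there is a problem in $\mathbb R^5$ with $O(\log\chi)$ objectives whose unique trajectory escapes to infinity like $t^2$.

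## 1 Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}$$
where the $f_i$ are convex and $L$-smooth. Yin [1] introduced the balanced gradient flow, in which each gradient is divided by a scaling $\alpha_i$. For bounded Lipschitz scalings that stay away from zero, that paper obtains the rate $O(1/t)$. Its accelerated flow has the rate $O(1/t^2)$ for every damping parameter $r\ge3$, but uses constant scalings only.

We determine how far the second result extends to the scaling $\alpha_i=\|\nabla f_i\|+\eta$ that motivates the first. The system is the *Accelerated Balanced Gradient Flow*
$$\ddot x(t)+\frac rt\dot x(t)+\mathbf{proj}_{C_\eta(x(t))}(-\ddot x(t))=0,\qquad C_\eta(x)=\mathbf{conv}\Big\{\frac{\nabla f_i(x)}{\|\nabla f_i(x)\|+\eta}\Big\}_{i=1}^m. \tag{ABGF}$$
The time shift $\theta$ of [1] is absorbed into the initial time $t_0$.

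Let the initial level set have diameter at most $R$, with $\chi=LR/\eta\ge2$. Let $\dot x(t_0)=0$ and $r/t_0\ge2\sqrt{L/\eta}$. We prove that there are absolute constants $K_-,K_+>0$ with the following properties.

- If $r\ge K_+\chi^2/\log\chi$, then for all $m$ and $n$ every trajectory converges to a weak Pareto point, with merit function $O(1/t^2)$ (Theorem 3.1).
- If $3\le r\le K_-\chi^2/\log\chi$, then for some problem in $\mathbb R^5$ with at most $2\log_2\chi$ objectives, the trajectory is unique and its norm and merit function grow like $t^2$. Two objectives suffice if $r\le K_-\chi$ (Theorem 4.1).

In particular, no choice of $r\ge3$, $t_0>0$ and $\eta>0$ works for all smooth convex problems with two objectives. We do not determine the critical order for a fixed number of objectives.

### 1.1 Gradient Methods with Normalization

The steepest descent method of Fliege and Svaiter [2] can be slow when the gradients have very different sizes. Katrutsa et al. [3] therefore normalize them. Chen, Tang and Yang [4] combine Nesterov's acceleration with scalings given by smoothness constants. For one objective, Richtárik and Mahran [5] accelerate with normalized gradients by searching over rays and planes. Our lower bound concerns the prescribed damping $r/t$ and does not apply to such searches.

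### 1.2 Inertial Multiobjective Flows

The first-order multiobjective flow was studied by Attouch and Goudou [6]. Sonntag and Peitz [7] extended the equation of Su, Boyd and Candès [8] to several objectives. Later variants add a normalized correction term [9] or implicit Hessian damping [10], but do not divide the individual gradients by their norms. To our knowledge, neither a convergence theorem nor a counterexample was available for (ABGF).

The difficulty is that a normalized gradient field need not be conservative. Such forces can feed energy into an orbit [11], and they can destabilize Nesterov's equation [12]. Here the force must come from convex objectives, and the main question is how late an instability can begin. In suitable units, the energies decrease as long as the speed is below $r/t$. We show that the speed can reach $r/t$ only if $r\log r=O(\chi^2)$, and that a relay of objectives attains this bound.

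## 2 Preliminary

### 2.1 Notation

Inequalities between vectors are componentwise. The letters $c,C$ denote positive absolute constants that may change from line to line. Given two times $t,t'$, we write $\Delta\varphi=\varphi(t')-\varphi(t)$. We put $\gamma(t)=r/t$.

### 2.2 Pareto optimality and merit function

A point $x$ is a *weak Pareto point* if no $z$ satisfies $f(z)<f(x)$. The merit function of Tanabe et al. [13],
$$u_0(x)=\sup_{z}\min_i\,(f_i(x)-f_i(z)),$$
is nonnegative and vanishes exactly at these points. For the initial point $x_0$, set
$$\mathcal L_0=\{x: f(x)\le f(x_0)\},\qquad \alpha_{\max}=\eta+\max_i\max_{x\in\mathcal L_0}\|\nabla f_i(x)\|.$$

### 2.3 Property of the projection

**Lemma 2.1.** *Put $g=-\ddot x-\gamma\dot x$. Then (ABGF) holds at time $t$ if and only if $g$ maximizes $\langle\cdot,\dot x\rangle$ over $C_\eta(x)$.*

*Proof.* The equation says $g=\mathbf{proj}_{C_\eta(x)}(g+\gamma\dot x)$. This means that $g\in C_\eta(x)$ and $\langle\gamma\dot x,g'-g\rangle\le0$ for all $g'\in C_\eta(x)$. ∎

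### 2.4 Assumption

**Assumption 1.** Each $f_i$ is convex, bounded below and $L$-smooth.

**Assumption 2.** The diameter of $\mathcal L_0$ is at most $R$, $\eta>0$, and $\chi=LR/\eta\ge2$.

**Assumption 3.** $r\ge3$ and $0<t_0\le\frac r2\sqrt{\eta/L}$.

The substitution
$$\tilde f(\tilde x)=\frac{L}{\eta^2}f\Big(\frac\eta L\tilde x\Big),\qquad \tilde x(\tilde t)=\frac L\eta\,x\big(\sqrt{\eta/L}\;\tilde t\big)$$
preserves (ABGF) and $r$. In the lemmas and proofs we therefore take $L=\eta=1$, $R=\chi$ and $t_0\le r/2$.

## 3 Accelerated balanced gradient flow

A *trajectory* is a $C^1$ curve on $[t_0,\infty)$, with locally absolutely continuous derivative, that solves
$$\text{(ABGF) almost everywhere},\qquad x(t_0)=x_0,\quad \dot x(t_0)=0. \tag{CP}$$
Assumptions 1–3 hold throughout this section. Along a trajectory we write
$$v=\|\dot x\|,\quad \alpha_i=1+\|\nabla f_i(x)\|,\quad \mathcal W_i=f_i(x)+\tfrac12\alpha_iv^2,\quad h_z=\tfrac12\|x-z\|^2 .$$
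With $g$ as in Lemma 2.1,
$$\dot x(t)=-\int_{t_0}^t(s/t)^r g(s)\,ds,\qquad \ddot h_z+\gamma\dot h_z=v^2-\langle g,x-z\rangle. \tag{1}$$

### 3.1 Existence and energy

**Lemma 3.1.** *A trajectory exists, and every trajectory satisfies $v\le t/(r+1)$. If $v\le\gamma$ on $[t_0,T]$, then on this interval $x(t)\in\mathcal L_0$ and*
$$\dot{\mathcal W}_i\le-\tfrac12\alpha_i\gamma v^2\quad\text{a.e.} \tag{2}$$

*Proof.* As in [7], Lemma 2.1 turns (CP) into a differential inclusion for $(x,\dot x)$. Its right side is upper semicontinuous with nonempty compact convex values, so it has local solutions [14, Chapter 2]. Since $\|g\|\le1$, (1) gives $v\le t/(r+1)$. Hence solutions extend to all times.

Lemma 2.1 gives $\frac d{dt}\frac{v^2}2\le-\gamma v^2-\alpha_i^{-1}\frac d{dt}f_i(x)$. Smoothness gives $|\dot\alpha_i|\le v$. Thus $\dot{\mathcal W}_i\le-\alpha_i\gamma v^2+v^3/2$, and (2) follows from $\alpha_i\ge1$. Finally, $f_i(x(t))\le\mathcal W_i(t)\le f_i(x_0)$. ∎

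### 3.2 A bound on the speed

In this subsection, suppose that $v$ reaches $\gamma$, and let $T$ be the first such time. For $t\le r$ we have $v<1\le\gamma$. Therefore $T>r$, $\bar\gamma:=\gamma(T)<1$ and $T/2>t_0$.

The first step is to choose an anchor $z$ by averaging the trajectory against its own dissipation.

**Lemma 3.2.** *Let $\tau\in[T/2,T]$. On $[\tau,T]$ consider the measure $\nu=\gamma v^2dt+\bar\gamma^2\delta_T$. Let $D$ be its mass and $z=D^{-1}\int x\,d\nu$. Then*
$$\ddot h_z+\gamma\dot h_z\le\tfrac32v^2-\tfrac1{32}\bar\gamma\sqrt D\quad\text{a.e. on }[t_0,\tau].$$

*Proof.* Fix $i$ and $t\le\tau$, and put $A=\alpha_i(t)$. A convex $1$-smooth function satisfies
$$\langle\nabla f_i(x),x-x'\rangle\ge f_i(x)-f_i(x')+\tfrac12\|\nabla f_i(x)-\nabla f_i(x')\|^2.$$
Combining this with (2), we obtain for $t'\in[\tau,T]$
$$2\langle\nabla f_i(x(t)),x(t)-x(t')\rangle+Av(t)^2\ \ge\ \int_{[\tau,t']}\alpha_i\,d\nu+(A-\alpha_i(t'))^2. \tag{3}$$
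For $t'=T$, the atom is supplied by the kinetic term of $\mathcal W_i(T)$.

Average (3) over $t'$ with respect to $\nu/D$. Let $S=\{s\in[\tau,T]:\alpha_i(s)\ge A/2\}$. For any measurable set $U$, the pairs $s\le t'$ in $U\times U$ have product measure at least $\nu(U)^2/2$.

- If $\nu(S)\ge D/2$, take $U=S$. The first term on the right has average at least $AD/16$.
- If $\nu(S)<D/2$, take $U=[\tau,T]$ and use $\alpha_i\ge1$. The right side has average at least $D/2+A^2/8\ge A\sqrt D/2$.

Since $D\ge\bar\gamma^2$ and $\bar\gamma<1$, both bounds are at least $A\bar\gamma\sqrt D/16$. Hence
$$\langle\nabla f_i(x)/\alpha_i,\,x-z\rangle\ge-\tfrac12v^2+\tfrac1{32}\bar\gamma\sqrt D$$
for every $i$. The same bound holds for the convex combination $g$, and (1) completes the proof. ∎

**Lemma 3.3.** *If $v$ reaches $\gamma$, then $c\,r\log r\le\chi^2+7r$.*

*Proof.* For $0\le s\le r/2$ put $t_s=T-s/\bar\gamma\in[T/2,T]$ and
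$$\rho(s)=\int_{t_s}^Tv\,dt,\qquad E(s)=1+\bar\gamma^{-2}\int_{t_s}^T\gamma v^2dt.$$
On $[T/2,T]$ we have $v\le\gamma$ and $\bar\gamma\le\gamma\le2\bar\gamma$. Thus $(\rho')^2\le E'\le8$.

Apply Lemma 3.2 with $\tau=t_{s/2}$, so that $D=\bar\gamma^2E(s/2)$. The function $\Psi=\dot h_z/\gamma+(1-1/r)h_z$ has derivative $(\ddot h_z+\gamma\dot h_z)/\gamma$. Since $|\dot h_z|/\gamma\le\|x-z\|$, it satisfies
$$-\tfrac34\le\Psi\le\|x-z\|^2+\tfrac12.$$
Also $\|x(t_s)-z\|\le\min\{\rho(s),\chi\}$, because $z$ is an average of later points. Integrating $\dot\Psi$ over $[t_s,t_{s/2}]$ gives
$$\frac s{128}\sqrt{E(s/2)}\le\min\{\rho(s),\chi\}^2+\frac32E(s). \tag{4}$$

For $1\le s_1\le r/2$, Hardy's inequality yields
$$\int_0^{s_1}\frac{\rho^2}{s^2}\,ds\le4\int_0^{s_1}(\rho')^2ds\le4E(s_1).$$
Dividing (4) by $s^2$ and integrating over $[1,s_1]$, we find
$$\int_1^{s_1}\sqrt{E(s/2)}\,\frac{ds}s\le704\,E(s_1).$$
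For $2^k\le r/2$, the numbers $e_k=\sqrt{E(2^k)}\ge1$ therefore satisfy
$$e_k^2\ge c_1\sum_{l=0}^{k-2}e_l,\qquad c_1=\frac{\log2}{704}.$$
Since $(k-1)(k-2)/2\ge k^2/9$ for $k\ge3$, induction gives $e_k\ge c_1k/9$. As $E\ge1$ is nondecreasing, it follows that $\sqrt{E(r/4)}\ge c\log r$. Now take $s=r/2$ in (4) and use $E(r/2)\le1+4r$. ∎

### 3.3 Convergence analysis above the threshold

**Theorem 3.1.** *There is an absolute constant $K_+$ with the following property. Under Assumptions 1–3, if $r\ge K_+\chi^2/\log\chi$, then every trajectory of (CP) stays in $\mathcal L_0$, converges to a weak Pareto point, and satisfies*
$$u_0(x(t))\le\frac{\alpha_{\max}\big((r-1)R^2+t_0^2R\big)}{t^2}.$$

*Proof.* We have $r\ge K_+\chi$, and hence
$$\chi^2+7r\le\Big(\frac1{K_+}+\frac7{\log K_+}\Big)r\log r.$$
For large $K_+$, Lemma 3.3 shows that $v<\gamma$ for all time. So (2) holds globally and $x(t)\in\mathcal L_0$. We may also assume $r\ge12(1+\chi)$.

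Let $\bar\alpha_i=1+\max_{\mathcal L_0}\|\nabla f_i\|$. Then $\alpha_i\le\bar\alpha_i\le(1+\chi)\alpha_i$. Adapting the Lyapunov functions of [1, 7], define
$$Q_z=\min_i\frac{\mathcal W_i-f_i(z)}{\bar\alpha_i},\qquad \Phi_z=t\dot h_z+(r-1)h_z,\qquad \mathcal E_z=\frac{t^2}2Q_z+\Phi_z.$$
By (2), $\dot Q_z\le-6v^2/t$. While $Q_z\ge0$, convexity and (1) give
$$\dot\Phi_z\le\tfrac32tv^2-tQ_z,\qquad\text{and so}\qquad\dot{\mathcal E}_z\le-\tfrac32tv^2. \tag{5}$$
Moreover, $\Phi_z\ge-t^2v^2/(2(r-1))$, whereas the kinetic terms contribute at least $t^2v^2/(4(1+\chi))$ to $t^2Q_z/2$. Thus
$$\mathcal E_z\ge\frac{t^2}2\min_i\frac{f_i(x)-f_i(z)}{\bar\alpha_i}.$$

To bound $u_0(x(t))$, it suffices to consider $z$ with $f(z)\le f(x(t))$. Then $z\in\mathcal L_0$ and $Q_z\ge0$ on $[t_0,t]$. Convexity gives $Q_z(t_0)\le\chi$. Hence $2\mathcal E_z(t)\le t_0^2\chi+(r-1)\chi^2$, which proves the rate.

Now let $z$ be a cluster point of $x(t)$. Since $v\to0$, we have $f_i(z)=\lim\mathcal W_i$, so $Q_z\ge0$ for all time. Also $\mathcal E_z\ge\Phi_z\ge-r\chi$. By (5), $tv^2$ is integrable and $\Phi_z$ converges. The identity $(t^{r-1}h_z)'=t^{r-2}\Phi_z$ shows that $h_z$ converges, necessarily to $0$. Since $u_0(x(t))\to0$, no point strictly improves all objectives at $z$. ∎

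## 4 Divergence below the threshold

We first prescribe a curve $x=(w,\xi,0)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and the gradients along it, and then construct the objectives. The component $w$ moves very slowly for a long time and gains speed once the damping is small. It then launches $\xi$ on an expanding spiral. The last coordinate is used to set the gradient norms.

### 4.1 Objectives with prescribed gradients

For a $C^1$ curve $p$ and a locally Lipschitz map $G$ into the same space, define
$$D[G,p](t,t')=\int_t^{t'}\langle G(s)-G(t),\dot p(s)\rangle ds=\int_t^{t'}\langle\dot G(s),p(t')-p(s)\rangle ds. \tag{6}$$
If $G$ is the gradient of a function along $p$, this is the Bregman divergence of that function. The next proof uses the conjugation argument for smooth convex interpolation [15]; see also [16].

**Lemma 4.1.** *Let $p,G:[t_0,\infty)\to\mathbb R^4$ be as above. Suppose that $2\le\alpha(t)\le M$, $\|G\|\le\alpha/4$, and that for some $K\ge1$*
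$$\|\Delta G\|^2+|\Delta\alpha|^2\le K\,D[G,p](t,t')\quad\text{for all }t,t'. \tag{7}$$
*Put $\varphi(t)=\int_{t_0}^t\langle G,\dot p\rangle ds$ and $b=\sqrt{(\alpha-1)^2-\|G\|^2}$. Then there is a convex $2K$-smooth function $f$ on $\mathbb R^5$, with $\|\nabla f\|\le M$, such that*
$$f(p(t),0)=\varphi(t),\qquad\nabla f(p(t),0)=(G(t),b(t)).$$
*If $\varphi\ge\frac12\|p\|-S$, then $f(x)\ge\frac12\|x\|-S-M^2$ for all $x$.*

*Proof.* Put $x(t)=(p(t),0)$ and $\Gamma=(G,b)$. On the convex region $\{\alpha\ge2,\ \|G\|\le(\alpha-1)/2\}$, the function $b$ is $\sqrt{5/3}$-Lipschitz in $(G,\alpha)$. Hence $\|\Delta\Gamma\|^2\le4K\,D[G,p]$.

For $\|q\|\le M$ define
$$F(q)=\sup_t\Big\{\langle q,x(t)\rangle-\varphi(t)+\frac1{4K}\|q-\Gamma(t)\|^2\Big\},$$
and put $F=+\infty$ elsewhere. By the preceding inequality, for $q=\Gamma(t')$ the supremum is attained at $t=t'$. Thus $F$ is proper, closed and $1/(2K)$-strongly convex, and $x(t')\in\partial F(\Gamma(t'))$.

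The conjugate $f=F^*$ therefore has the stated smoothness, gradient bound, values and gradients. Under the last hypothesis, $F\le S+M^2$ on the ball of radius $1/2$, which gives the lower bound on $f$. ∎

### 4.2 An expanding spiral

We use a small parameter $\varepsilon$, to be fixed in Section 4.4. Until then, all constants are independent of $\varepsilon$ and $r$.

**Lemma 4.2.** *There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $r\ge3$, some $\beta\in[\varepsilon^2/4,\varepsilon^2]$ has the following property. Put $t_1=(r+1)/\beta$. There are smooth maps $\zeta:[t_1,\infty)\to\mathbb R^2$ and $\mu:[t_1,\infty)\to[\frac12,2]$, and a convex, positively $1$-homogeneous function $N$, smooth away from $0$, with $\frac12\|\cdot\|\le N\le2\|\cdot\|$, such that:*

*(i) $\ddot\zeta+\gamma\dot\zeta=-\nabla N(\zeta)/\mu$ and $\|\zeta(t)\|\ge\frac12(t/t_1)^2$;*

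*(ii) $\|\Delta\nabla N(\zeta)\|^2+|\Delta\mu|^2\le C\big(N(\zeta(t'))-\langle\nabla N(\zeta(t)),\zeta(t')\rangle\big)$;*

*(iii) on $[t_1,t_1+4]$, the map $\zeta$, its first three derivatives, and $\dot\mu$ are bounded by $C$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\delta=1/t_1\le\beta/4$. Define
$$X(\sigma)=e^{\mathrm i\sigma}\big(1+\varepsilon(1-\mathrm i)\cos\sigma\big),\qquad V=X'+2\delta X,\qquad F=-V'-\beta V.$$
With $\sigma=t_1\log(t/t_1)$ and $\zeta=(t/t_1)^2X(\sigma)$, differentiation gives $\ddot\zeta+\gamma\dot\zeta=-F(\sigma)$.

We choose $\beta$ so that
$$I:=\int_0^{2\pi}\psi\,d\sigma=0,\qquad\text{where}\quad\psi=\frac{\langle F,X'\rangle}{\langle F,X\rangle}.$$
The function $\psi$ is smooth in $(\varepsilon,\beta,\delta)$ near $0$. For $\varepsilon=0$ it equals $-(\beta+2\delta)/(1-2\beta\delta)$. For $\beta=\delta=0$, put $k=|X'|^2/2$. Then
$$k=\tfrac12+\varepsilon(\cos\sigma+\sin\sigma)+O(\varepsilon^2),\qquad \langle F,X\rangle=2k-\tfrac12(|X|^2)''=2k+\varepsilon\cos\sigma+O(\varepsilon^2).$$
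Since $\langle F,X'\rangle=-k'$, in this case
$$\psi=-\frac{k'}{2k}+\varepsilon^2(\cos\sigma-\sin\sigma)\cos\sigma+O(\varepsilon^3).$$
Consequently, for $\beta\le\varepsilon^2$,
$$I=\pi\varepsilon^2-2\pi(\beta+2\delta)+O(\varepsilon^3).$$
This is positive at $\beta=\varepsilon^2/4$ and negative at $\beta=\varepsilon^2$. Choose a zero between them.

Now $\Lambda(\sigma)=\exp\int_0^\sigma\psi$ is periodic, and $\arg X$ is a circle diffeomorphism close to the identity. Define $N$ by homogeneity and $N(X(\sigma))=\Lambda(\sigma)$. Then $\langle\nabla N(X),X\rangle=\Lambda$ and $\langle\nabla N(X),X'\rangle=\Lambda\psi$. So $\nabla N(X)=\mu F$ with $\mu=\Lambda/\langle F,X\rangle$. This gives (i), and (iii) follows from the formulas.

Write $N(\rho e^{\mathrm i\vartheta})=\rho P(\vartheta)$. As functions of $\vartheta$, both $P$ and $\mu$ equal $1+O(\varepsilon)$ in $C^2$. In particular $P+P''\ge\frac12$. For $|\vartheta'-\vartheta|\le\pi$,
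$$N(e^{\mathrm i\vartheta'})-\langle\nabla N(e^{\mathrm i\vartheta}),e^{\mathrm i\vartheta'}\rangle=\int_\vartheta^{\vartheta'}(P+P'')(s)\sin(\vartheta'-s)\,ds\ge\tfrac14|e^{\mathrm i\vartheta'}-e^{\mathrm i\vartheta}|^2.$$
This proves that $N$ is convex. It also proves (ii), since $\nabla N$ and $\mu$ are Lipschitz in the direction and $\|\zeta\|\ge\frac12$. ∎

We next connect the spiral to a state of rest. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\ge t_0$ put
$$\xi=\kappa\,\omega(t-t_1-1)\,\zeta,\qquad g^\xi=-\ddot\xi-\gamma\dot\xi,$$
$$\hat\alpha=2+\omega(t-t_1-2)\Big(\frac\mu\kappa-2\Big),\qquad Z=\hat\alpha g^\xi.$$
By Lemma 4.2, we can fix an absolute $\kappa\in(0,\frac14]$ such that $\|g^\xi\|\le1/20$. Then $2\le\hat\alpha\le2/\kappa$.

Let $\lambda(t)$ equal $1$ for $t\le t_1$ and $0$ for $t\ge t_1+4$, and be affine in between.

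**Lemma 4.3.** *The function $e(t)=\int_{t_0}^t\langle Z,\dot\xi\rangle ds$ satisfies $|e-N(\xi)|\le C$. For all $t,t'$,*
$$D[Z,\xi](t,t')\ge c\big(\|\Delta Z\|^2+|\Delta\hat\alpha|^2\big)-C|\Delta\lambda|^2 .$$

*Proof.* For $t\le t_1+2$ we have $\|Z\|\le1/10$. Afterwards $Z=(\kappa\hat\alpha/\mu)\nabla N(\xi)$, where the factor lies in $(0,1]$ and equals $1$ for $t\ge t_1+3$. Hence $\langle Z(t),\cdot\rangle\le N$ for every $t$. The functions $e-N(\xi)$ and $\langle Z,\xi\rangle-N(\xi)$ vanish before $t_1+1$ and are constant after $t_1+3$. By Lemma 4.2(iii), both are bounded by $C$.

If $t,t'\le t_1+1$, the inequality is trivial. If $t,t'\ge t_1+3$, it follows from Lemma 4.2(ii).

In the remaining case, $|\Delta\lambda|\ge\frac14\min\{1,|t-t'|\}$. If $|t-t'|\le1$, both times lie in $[t_1,t_1+4]$. There $Z,\hat\alpha,\xi$ are $C$-Lipschitz, and the inequality follows. If $|t-t'|>1$, it follows from the boundedness of $Z,\hat\alpha$ and from
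$$D[Z,\xi]=\Delta e-\langle Z(t),\Delta\xi\rangle\ge N(\xi(t'))-\langle Z(t),\xi(t')\rangle-C\ge-C.\qquad∎$$

### 4.3 A relay of objectives

Call an integer $J\ge1$ *admissible* if $J=1$ or $J4^J\le(r+1)/2$. Fix such a $J$, and put
$$T_j=t_1-j4^j/\beta,\qquad 0\le j\le J.$$
Let $\ell:\mathbb R\to[0,J]$ be the continuous function with $\ell(T_j)=j$ that is affine between these times and constant outside them. Set $q=\min\{1,2^{1-\ell}\}$ and $d=1/100$. The function $q$ is nondecreasing, constant for $t\le t_1/2$, and equal to $1$ for $t\ge t_1$.

Define $w=(w_1,w_2)$ by $w(t_0)=\dot w(t_0)=0$ and
$$\ddot w+\gamma\dot w=-g^w,\qquad g^w=\frac{2\lambda}{\hat\alpha}\,d\,(q,q^2).$$
The factor $2\lambda/\hat\alpha$ equals $1$ until $t_1$. Write $(a_1,a_2)=-\dot w$.

**Lemma 4.4.** *For $t>t_0$ we have $0<qa_1/16\le a_2\le qa_1$. On $[t_1/2,t_1+4]$ we have $a_1\ge cq/\beta$. Moreover,*
$$\int_{t_0}^\infty a_1\,dt\le\frac{Cr2^{-J}}{\beta^2},\qquad\int_{T_j}^\infty a_2\,dt\le\frac{Cj^2}{\beta^2}\quad(2\le j\le J).$$

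*Proof.* We use $(a_1,a_2)=\int_{t_0}^t(s/t)^rg^w(s)\,ds$. Monotonicity of $q$ gives $a_2\le qa_1$, with equality until $t_1/2$. It also gives $a_1\le dq/\beta$ until $t_1$.

For $t\in[t_1/2,t_1]$, consider the interval $[t-t/(r+1),t]$. It lies after $t_0$ and has length at most $1/\beta$, so $q(s)\ge q(t)/2$ on it. The integral of $(s/t)^r$ over it is at least $1/(4\beta)$. Thus
$$a_1\ge\frac{dq}{8\beta},\qquad a_2\ge\frac{dq^2}{16\beta}\ge\frac{qa_1}{16}.$$

After $t_1$, both components receive the same nonnegative force, so the ratio bounds persist. This force is at most $d$ and vanishes after $t_1+4$. Hence $c\le\beta(t/t_1)^ra_1\le C$ for $t\ge t_1$. Since $(1+4/t_1)^r\le e^{4\beta}$, this gives the remaining lower bound. It also gives $\int_{t_1}^\infty a_1\le C\beta^{-2}$.

The interval $[T_l,T_{l-1}]$ contributes at most $Cl2^l\beta^{-2}$ to $\int a_1$ and at most $Cl\beta^{-2}$ to $\int a_2$. The times before $T_J$ contribute at most $Cr2^{-J}\beta^{-2}$ to $\int a_1$. Sum these bounds, using $J2^J\le Cr2^{-J}$. ∎

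We now prescribe the $w$-gradients $H_j$ and the scalings $A_j$. Put $H_1=2d(1,1)$, $A_1=2$ and $q_1=1$. For $2\le j\le J$, let $\ell_j$ be $\ell$ clamped to $[j-2,j]$. With an absolute constant $B\ge32$, set
$$q_j=\min\{1,2^{1-\ell_j}\},\qquad\pi_j=\min\{1,\ell_j-j+2\},\qquad B_j=Bj\,4^{\ell_j-j},$$
$$H_j=\pi_jB_j\,d\,(q_j,q_j^2)+2(1-\pi_j)\,d\,(0,18),\qquad A_j=\pi_jB_j+2(1-\pi_j).$$
For $t\ge t_1$, each $H_j$ is constant and $A_j=2$.

Stage $j\ge2$ drives the motion while $\ell\in[j-1,j]$. Its scaling falls faster than its slope, so the force grows. It then turns its gradient towards the second coordinate and leaves the motion to stage $j-1$. The factor $j$ in $B_j$ keeps this turn compatible with convexity, and it is the source of the logarithm.

**Lemma 4.5.** *For a sufficiently large absolute $B$, and for all $j,t,t'$,*
$$D[\lambda H_j,w](t,t')\ge c\big(\|\Delta H_j\|^2+|\Delta A_j|^2\big)+\frac c\beta|\Delta\lambda|^2.$$

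*Proof.* Let $\mathcal I$ be the interval between $t$ and $t'$, and put $\delta_k(s)=|w_k(t')-w_k(s)|$. Suppose that $H$ is a Lipschitz function of a nonincreasing Lipschitz parameter $\theta(s)$. Both coordinates of $w$ decrease, so (6) becomes
$$D[H,w]=\int_{\mathcal I}|\dot\theta|\,\big\langle H'(\theta),(\delta_1,\delta_2)\big\rangle\,ds. \tag{8}$$

We have $\lambda H_j=H_j+(\lambda-1)H_j(t_1)$, with $H_j(t_1)\ge(0,2d)$. Lemma 4.4 gives $\delta_2(s)\ge c\beta^{-1}|\lambda(t')-\lambda(s)|$. By (8), the second summand contributes at least $c\beta^{-1}|\Delta\lambda|^2$. This settles $j=1$.

Let $j\ge2$, and regard $H_j$ and $A_j$ as functions of $\ell_j$. The product $B_jq_j$ is at least $Bj2^{-j-2}$ and has logarithmic derivative at least $\log2$. The product $B_jq_j^2$ is nondecreasing. Therefore, almost everywhere,
$$H_j'\ge(cBj2^{-j},\,-1),\qquad\|H_j'\|+|A_j'|\le CBj. \tag{9}$$

We claim that for $s\in[T_j,T_{j-2}]$ and every $t'$,
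$$\delta_2(s)\le Cj2^{-j}\delta_1(s). \tag{10}$$
For $j=2$, this follows from $a_2\le a_1$. For $j\ge3$ and $t'\le T_{j-3}$, it follows from $a_2\le qa_1\le2^{4-j}a_1$. For $j\ge3$ and $t'>T_{j-3}$, Lemma 4.4 gives
$$\delta_1\ge\int_{T_{j-2}}^{T_{j-3}}a_1\,dt\ge cj2^j\beta^{-2},\qquad\delta_2\le Cj^2\beta^{-2}.$$
This proves (10).

By (9) and (10), we can fix $B$ so that $\langle H_j',(\delta_1,\delta_2)\rangle\ge j2^{-j}\delta_1$ on $[T_j,T_{j-2}]$. On this interval $a_1\ge c2^{-j}/\beta$ and $|\dot\ell_j|\le C\beta/(j4^j)$, while $\dot\ell_j=0$ outside it. Thus $\delta_1(s)\ge cj2^j|\ell_j(t')-\ell_j(s)|$. Now (8) gives $D[H_j,w]\ge cj^2|\Delta\ell_j|^2$, and the second bound in (9) completes the proof. ∎

### 4.4 The divergent trajectory

**Theorem 4.1.** *There is an absolute constant $K_->0$ with the following property. Let $L,R,\eta>0$ with $\chi=LR/\eta\ge2$, let $r,t_0$ satisfy Assumption 3, and suppose $r\le K_-\chi^2/\log\chi$. Then there are $m\le2\log_2\chi$ objectives on $\mathbb R^5$ and a point $x_0$, satisfying Assumptions 1 and 2, such that (CP) has a unique trajectory and*
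$$\liminf_{t\to\infty}\frac{\|x(t)\|}{t^2}>0,\qquad\liminf_{t\to\infty}\frac{u_0(x(t))}{t^2}>0.$$
*The objectives are coercive and have bounded gradients. If $r\le K_-\chi$, one can take $m=2$.*

*Proof.* **Step 1: the objectives.** Put
$$p=(w,\xi),\qquad g=(g^w,g^\xi),\qquad G_j=(\lambda H_j,Z),\qquad\alpha_j=A_j+\hat\alpha-2.$$
Then $2\le\alpha_j\le CJ$ and $\|G_j\|/\alpha_j\le18d+1/20<1/4$.

We have $D[G_j,p]=D[\lambda H_j,w]+D[Z,\xi]$. Fix an absolute $\varepsilon$ so small that the coefficient $c/\beta$ of $|\Delta\lambda|^2$ in Lemma 4.5 exceeds the coefficient $C$ in Lemma 4.3 by at least $1$. Adding the two lemmas gives (7) with an absolute $K$. From now on $1/\beta\le C$.

Let $f_j$ be the function given by Lemma 4.1. Take $x_0=0$ and the $2J$ objectives
$$f_j^\pm(p,y)=f_j(p,\pm y).$$
Their normalized gradients $n_j^\pm$ satisfy $n_j^\pm(p(t),0)=(G_j,\pm b_j)/\alpha_j$, with $b_j/\alpha_j\ge\sqrt3/4$.

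**Step 2: the curve $x=(p,0)$ solves (CP).** If $\ell(t)\in[j-1,j]$, then $g=G_j/\alpha_j$. Thus $(g,0)$ is the midpoint of $n_j^+$ and $n_j^-$, and it belongs to $C_1(x)$.

For any $k$, the vector $G_k/\alpha_k-g$ has zero $\xi$-part. Its $w$-part is either a nonnegative vector $d(q_k-q,\,q_k^2-q^2)$ or a nonnegative multiple of $(-q,\,18-q^2)$. Since $a_2\le a_1$ and $qa_1\le16a_2$, in both cases
$$\langle G_k/\alpha_k-g,\,\dot p\rangle\le-\frac{a_2}{19}\|G_k/\alpha_k-g\|. \tag{11}$$
By Lemma 2.1, $x$ is a trajectory.

**Step 3: uniqueness.** In this step, constants may depend on the instance and on the time considered. Let $\tilde x=(\tilde p,\tilde y)$ be a trajectory that agrees with $x$ up to a time $t_*\ge t_0$. We show that they also agree on a short interval $[t_*,t_*+\tau]$. The maps $n_j^\pm$ are Lipschitz, and the force $\tilde g$ is a convex combination of those that maximize the inner product with $\dot{\tilde x}$.

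Let $Y=\max|\tilde y|$ on the interval. There, the last component of each $n_j^+$ is at least $c$, and that of each $n_j^-$ is at most $-c$. By symmetry, the other components of $n_j^+-n_j^-$ are $O(Y)$. Whenever $\dot{\tilde y}>CY$, only objectives with sign $+$ can be maximizers, so $\ddot{\tilde y}<0$. The opposite holds when $\dot{\tilde y}<-CY$. Therefore $|\dot{\tilde y}|\le CY$ and $Y\le C\tau Y$. For small $\tau$ we get $\tilde y=0$.

We may now work in $\mathbb R^4$. Let $n_j(\tilde p)$ denote the common first four components of $n_j^\pm(\tilde p,0)$.

Suppose first that $t_*>t_0$, so that $a_2\ge c$. Let $k$ be a maximizer for $\tilde p$, and let $j$ satisfy $n_j(p)=g$. By (11),
$$0\le\langle n_k(\tilde p)-n_j(\tilde p),\dot{\tilde p}\rangle\le C\|\tilde p-p\|-\Big(\frac{a_2}{19}-\|\dot{\tilde p}-\dot p\|\Big)\|n_k(p)-g\|.$$
For small $\tau$, this gives $\|\tilde g-g\|\le C\|\tilde p-p\|$.

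Suppose next that $t_*=t_0$. We have $n_k(0)=d(2^{1-k},4^{1-k},0,0)$, so $\langle n_k(0)-n_J(0),n_l(0)\rangle>0$ for all $k<J$ and all $l$. By (1), $-\dot{\tilde p}$ is a positive multiple of a vector close to $\mathbf{conv}\{n_l(0)\}$. Thus $J$ is the only maximizer just after $t_0$, and again $\|\tilde g-g\|\le C\|\tilde p-p\|$.

In both cases Gronwall's inequality gives $\tilde p=p$.

**Step 4: size and growth.** Put $S=r2^{-J}$. We have $\|H_j\|\le C$ and $J^2\le CS$. By Lemmas 4.3 and 4.4,
$$\int_{t_0}^t\langle G_j,\dot p\rangle ds\ge N(\xi(t))-CS\ge\tfrac12\|p(t)\|-CS.$$
Lemma 4.1 then gives $f_j^\pm(x)\ge\frac12\|x\|-CS$ everywhere. Since $f_j^\pm(0)=0$, the diameter of $\mathcal L_0$ is at most $CS$, and $u_0(x)\ge\frac12\|x\|-CS$. Both growth statements follow from $\|\xi(t)\|\ge\frac\kappa2(t/t_1)^2$ for $t\ge t_1+2$.

The objectives are $2K$-smooth. To obtain $1$-smooth objectives and the prescribed initial time, run the construction from $t_0/\sqrt{2K}$ and rescale as in Section 2.4. The diameter remains at most $Cr2^{-J}$.

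If $r\le K_-\chi$ and $K_-$ is small, the choice $J=1$ makes this diameter at most $\chi$. In general, take the largest admissible $J$. Then $(J+1)4^{J+1}>r/2$ and $J\le C\log r$, so the diameter is at most $C\sqrt{r\log r}$. For small $K_-$ we have $r\le\chi^2$ and $r\log r\le2K_-\chi^2$. Hence the diameter is at most $\chi$, and $J\le\log_2\chi$. ∎

These examples satisfy all three standing assumptions of [1], and their scalings are Lipschitz and bounded. The first-order balanced flow therefore converges on them.

## 5 Relationship with the Accelerated Scaled Gradient Flow

Fix $L,R,\eta$ with $\chi\ge2$, and fix $0<t_0\le\sqrt{\eta/L}$. For $r\ge3$ define the worst-case constant
$$\mathcal C(r)=\sup\frac{t^2\,u_0(x(t))}{\alpha_{\max}R^2}.$$
The supremum runs over all $m$ and $n$, all problems satisfying Assumptions 1 and 2, all trajectories of (CP), and all $t\ge t_0$.

**Corollary 5.1.** *With these conventions,*
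$$c\,\frac{\chi^2}{\log\chi}\le\inf_{r\ge3}\mathcal C(r)\le C\,\frac{\chi^2}{\log\chi}.$$

*Proof.* Since $t_0^2\le R$, Theorem 3.1 gives $\mathcal C(r)\le r$ for $r=K_+\chi^2/\log\chi$. Theorem 4.1 gives $\mathcal C(r)=\infty$ for $r\le K_-\chi^2/\log\chi$. It remains to show that $\mathcal C(r)\ge r/16$ for every $r$.

Take $m=n=1$ and $x_0=\chi/2$. Let $f(x)=x^2/2$ for $|x|\le\frac12$, and $f(x)=|x|/2-1/8$ otherwise. Then $\alpha_{\max}=3/2$ and $|g|\le1/3$. At the time $t$ with $t^2=\frac32(r+1)\chi$, (1) shows that $x(t)\ge\chi/4$. So $u_0(x(t))\ge\chi/16$, and $\mathcal C(r)\ge(r+1)/16$. ∎

For comparison, freeze the scalings at $\alpha_i=\eta+\|\nabla f_i(x_0)\|$ and take $r=3$. This is the accelerated scaled flow of [1, Section 4]. Its trajectories stay in $\mathcal L_0$, and its Lyapunov function
$$t^2\min_i\frac{f_i(x)-f_i(z)}{\alpha_i}+\frac12\|2(x-z)+t\dot x\|^2$$
is nonincreasing. For $z\in\mathcal L_0$ its initial value is at most $t_0^2R+2R^2$, so the corresponding worst-case constant is at most $3$. Updating the normalization along the trajectory thus raises this constant to order $\chi^2/\log\chi$, even with the best choice of $r$.

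## References

[1] Y. Yin. Multiobjective balanced gradient flow: a dynamical perspective on a class of optimization algorithms. arXiv:2508.01775, 2025.

[2] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51:479–494, 2000.

[3] A. Katrutsa, D. Merkulov, N. Tursynbek and I. Oseledets. Follow the bisector: a simple method for multi-objective optimization. arXiv preprint, 2020.

[4] J. Chen, L. Tang and X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253, 2024.

[5] P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

[6] H. Attouch and X. Goudou. A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces. *Set-Valued Var. Anal.*, 22:189–219, 2014.

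[7] K. Sonntag and S. Peitz. Fast convergence of inertial multiobjective gradient-like systems with asymptotic vanishing damping. *SIAM J. Optim.*, 34, 2024.

[8] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17, 2016.

[9] Y. Yin. Multiobjective accelerated gradient-like flow with asymptotic vanishing normalized gradient. arXiv:2507.20183, 2025.

[10] W. Jiang and H. Luo. An accelerated multiobjective gradient flow with implicit Hessian-driven damping. arXiv:2611.17813, 2026.

[11] M. V. Berry and P. Shukla. Classical dynamics with curl forces, and motion driven by time-dependent flux. *J. Phys. A*, 45, 2012.

[12] D. E. Ochoa, M. Abdelgalil and J. I. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. arXiv preprint, 2025.

[13] H. Tanabe, E. H. Fukuda and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 73, 2024.

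[14] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[15] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

[16] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.
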